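# On the Number of Steps of the Squared Smith Method with ADI Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared Smith method for Stein equations is studied, in exact arithmetic, when new ADI shifts may be chosen at every doubling step. Let the spectra lie in a compact subset of the open unit disk that is symmetric about the real axis, contains the origin and has condenser capacity at most $\kappa$, where $\kappa\ge1$. Explicit real shifts reduce both spectral radii to $1/2$ in $O(\kappa^{1/2})$ steps if the set is connected, and in $O(\kappa^{1/3})$ steps if it is convex. Both exponents are optimal, even if arbitrary complex shifts are allowed. For $n$ independent, uniformly distributed conjugate pairs of eigenvalues on a circle that costs the unshifted method $L$ steps, the best shifts save $\Theta(L^2/(n+L))+O(1)$ steps, with probability tending to one as $L\to\infty$.

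**Key words.** Stein equation; squared Smith iteration; ADI shifts; condenser capacity; Blaschke product; lower bounds.

## 1 Introduction

Consider the Stein equation

$$X-AXB^T=EF^T, \tag{1}$$

where the matrices are real and the eigenvalues of $A$ and $B$ lie in the open unit disk $\mathbb D$. The squared Smith method [17] repeatedly replaces (1) by an equivalent equation with coefficients $A^2$ and $B^2$. If the spectral radii are at most $\rho$, about $\log_2(1/(1-\rho))$ steps precede the phase of fast convergence.

Benner, El Khoury and Sadkane [1] shorten this delay with one step of the alternating direction implicit (ADI) method of [2]. Their step replaces $A$ and $B$ by rational functions of degree two, and it reduces to squaring when the shifts vanish. Their experiments contain a curious contrast. In Test 3 the computed shifts are practically zero. In Test 4 the same matrices are squared first, and the shifts then give a large gain. This suggests using the transformation at every step, and it raises the question of this paper: *how many steps are needed when all the shifts are chosen optimally together?*

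For real intervals the answer is classical. Optimal rational functions compose, and $O(\log\log(1/(1-\rho)))$ steps suffice. This fact underlies Wachspress's parameters [18] and the Zolotarev iterations [4, 11], and it has an analogue for circular arcs [5]. For a general set of capacity $\kappa$, a rational function needs degree of order at least $\kappa$ to separate the set from its reflection in the unit circle [7]. This bound is essentially attained on convex sets [16]. Since $k$ steps produce degree $2^k$, one might hope that $O(\log\kappa)$ steps always suffice. Poloni [15, Section 3.3] singles out the use of several shifts as a challenge for doubling algorithms. We know of no earlier determination of what such shifts can achieve on general complex spectra.

We show that the hope is false and find the correct orders. Among sets that are symmetric about the real axis, contain the origin and have capacity at most $\kappa$, the worst-case number of steps has order

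- $\kappa^{1/2}$ for connected sets;
- $\kappa^{1/3}$ for convex sets, such as enclosures of the numerical ranges.

Without shifts it has order $\kappa$ in both classes. We also determine, up to constants, the number of steps that can be saved on a random spectrum on a circle. If the unshifted method takes $L$ steps, then $L^2$ random conjugate pairs are enough, with high probability, to prevent all choices of shifts from saving 16 of them.

We count steps in exact arithmetic. This measures the cost when the transformed coefficients are formed explicitly. No claim is made about rounding errors or about the restarted Krylov implementation in [1].

Section 2 defines the iteration. Section 3 constructs the shifts and proves the upper bounds, and Section 4 shows that they are sharp. Section 5 treats random spectra, and Section 6 concludes.

## 2 Shifted doubling

Let $f_{\delta,\eta}(z)=z(z-\delta)/(1-\eta z)$. Repeating the transformation [1, (38)–(39)] from $A_0=A$, $B_0=B$, $X_0=EF^T$ gives

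$$
\begin{aligned}
A_{k+1}&=f_{\delta_k,\eta_k}(A_k),\qquad B_{k+1}=f_{\eta_k,\delta_k}(B_k),\\
X_{k+1}&=X_k+(1-\delta_k\eta_k)(I-\eta_kA_k)^{-1}A_kX_kB_k^T(I-\delta_kB_k^T)^{-1}.
\end{aligned}\tag{2}
$$

Write $A_k=\phi_k(A)$ and $B_k=\psi_k(B)$, where $\phi_k$ and $\psi_k$ are the corresponding compositions. The identity

$$1-f_{\delta,\eta}(a)f_{\eta,\delta}(b)=(1-ab)\Big(1+\frac{(1-\delta\eta)ab}{(1-\eta a)(1-\delta b)}\Big)$$

shows by induction that

$$X-X_k=\phi_k(A)\,X\,\psi_k(B)^T. \tag{3}$$

Throughout, $K\subset\mathbb D$ is compact and symmetric about the real axis. Shifts are *admissible* on $K$ if none of the denominators $1-\eta_j\phi_j$ and $1-\delta_j\psi_j$ vanishes on $K$. Let $d(K)$ be the least $k$ for which admissible complex shifts achieve

$$\max_K|\phi_k|\,\max_K|\psi_k|\le 1/4. \tag{4}$$

Define $d_{\mathbb R}(K)$ in the same way under the restriction $\eta_j=\delta_j\in(-1,1)$. Then $d(K)\le d_{\mathbb R}(K)$, and both quantities increase with $K$.

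Once (4) holds, $j$ further steps with zero shifts give $\|X-X_{k+j}\|\le4^{-2^j}\|X\|$ in the spectral norm, provided that $A$ and $B$ are normal with eigenvalues in $K$. For arbitrary $A$ and $B$ whose numerical ranges lie in $K$, the bound holds with an extra factor $(1+\sqrt2)^2$ by [3].

The condenser capacity of $K$ is

$$\operatorname{cap}K=\inf\int_{\mathbb D}|\nabla u|^2\,dx\,dy,$$

taken over Lipschitz functions $u$ on $\overline{\mathbb D}$ with $u\ge1$ on $K$ and $u=0$ on the unit circle. The second assertion below is a form of Gonchar's bound [7].

**Proposition 1.** *For any $k$ pairs of shifts there is a Blaschke product $b$ of degree at most $2^{k+1}$ such that $|b(z)|\le|\phi_k(z)\psi_k(\bar z)|$ in $\mathbb D$. Consequently, $d(K)\ge\log_2\operatorname{cap}K-4$.*

*Proof.* We have $\psi_k(z)=1/\phi_k(1/z)$. Hence the rational function $\phi_k(z)\overline{\psi_k(\bar z)}$, of degree at most $2^{k+1}$, has modulus one on the unit circle. It is therefore a quotient of two finite Blaschke products, and we take $b$ to be the numerator.

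If (4) holds, then $u=\min\{1,\log(1/|b|)/\log4\}$ is a test function for $K$. Its Dirichlet integral is $2\pi\deg b/\log4\le2^{k+4}$. □

## 3 Choice of the shifts

### 3.1 A folding algorithm

Let $h$ be the hyperbolic distance in $\mathbb D$, with line element $2|dz|/(1-|z|^2)$. We write $[z,w]$ for a geodesic segment and set $J=(-1,1)$. In this section, distances are hyperbolic unless stated otherwise.

For $\delta\in J$, the map $f_\delta=f_{\delta,\delta}$ sends $\mathbb D$ into itself and $J$ into itself. It fixes $0$ and commutes with conjugation. By the Schwarz–Pick lemma it does not increase distances. Write $\delta=2c/(1+c^2)$ with $c\in J$, and put $M_a(z)=(z-a)/(1-az)$. Direct calculation gives $M_{-c^2}\circ f_\delta=M_c^2$, where the right side is the pointwise square. We use three properties.

(a) The map $f_\delta$ sends $[c,z]$ onto $[-c^2,f_\delta(z)]$.

(b) If $\lambda\in\mathbb D$ and $\delta=2\operatorname{Re}\lambda/(1+|\lambda|^2)$, then $f_\delta(\lambda)=-|\lambda|^2$.

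(c) The map $f_\delta$ sends $[0,\delta]$ onto $[0,-c^2]$, which is at most half as long.

Property (a) follows from the formula above, and (b) follows by substitution. Property (c) follows from (a), since $c$ is the midpoint of $[0,\delta]$ and $f_\delta(\delta)=0$. It is the classical step for intervals.

The idea is to treat $K$ as a thickened tree and fold its branches onto $J$, one at a time. The picture of Blaschke products as maps of trees appears in McMullen's work [10]. Put $\rho=\max_K|z|$ and $R=\max\{1,h(0,\rho)\}$.

**Algorithm 1** Folding shifts

INPUT: the set $K$ and a number $r\ge1$.

OUTPUT: real shifts $\delta_j=\eta_j$ for (2).

1. Choose $z_1\in K$ of largest modulus. While some point of $K$ has distance at least $r$ from $[0,z_1]\cup\dots\cup[0,z_j]$, let $z_{j+1}$ be such a point of largest modulus. Let $\ell$ be the number of points chosen.
2. For $j=1,\dots,\ell$, take the shift in (b) with $\lambda=\phi_{j-1}(z_j)$.
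3. Take the shift $0$ and set $x=\rho^2$. Then, $\lceil\log_2R\rceil$ times, take the shift $\delta=x$ and replace $x$ by the corresponding value $-c^2$.
4. Take the shift $0$ a further $\lfloor(r+\ell+1)/\log2\rfloor$ times.

Stage 1 terminates because $K$ is compact.

**Proposition 2.** *Algorithm 1 achieves $\max_K|\phi_k|\le1/2$ with*

$$k\le3\ell+2r+\log_2R+4.$$

*Proof.* We claim that for every $z\in\mathbb D$ and $j\ge0$ there is $a_j\in J$ such that $\phi_j([0,z])$ lies within distance $j$ of $J\cup[a_j,\phi_j(z)]$. This is clear for $j=0$.

Let $c$ correspond to the next shift. Each side of a hyperbolic triangle lies within distance $\log(1+\sqrt2)<1$ of the union of the other two. Thus $[a_j,\phi_j(z)]$ lies within distance 1 of $J\cup[c,\phi_j(z)]$. Applying (a) and the Schwarz–Pick lemma proves the claim with $a_{j+1}=-c^2$.

After stage 2, every $\phi_\ell(z_j)$ is real. Since $K$ lies within distance $r$ of the segments $[0,z_j]$, the set $\phi_\ell(K)$ lies within distance $r+\ell$ of $J$. Nearest-point projection onto $J$ fixes $0$ and does not increase distances, and $|\phi_\ell|\le\rho$ on $K$. So $\phi_\ell(K)$ lies within distance $r+\ell$ of $[-\rho,\rho]$.

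By (c), stage 3 maps this interval onto an interval that contains $0$ and has length at most 1. The image of $K$ is then within distance $w=r+\ell+1$ of $0$. Its points have modulus at most $\tanh(w/2)\le\exp(-2e^{-w})$, and stage 4 reduces this to at most $e^{-1}$. Adding the numbers of steps gives the bound. □

**Remark 3.1.** The proof uses stage 1 only to place $K$ within distance $r$ of $\ell$ radial segments. If $K$ lies in a fixed finite union of Stolz angles, we may keep $r$ and $\ell$ fixed. Then $d_{\mathbb R}(K)\le\log_2\log(1/(1-\rho))+O(1)$ as $\rho\to1$.

### 3.2 Estimation of the number of steps

It remains to bound $\ell$ and $R$ by the capacity. See [12] for related comparisons between capacity and hyperbolic geometry.

**Proposition 3.**

*(i) If $K$ is connected and contains $m\ge2$ points at mutual distances at least $r\ge1$, then $\operatorname{cap}K\ge mr/36$.*

*(ii) Suppose that $K$ is convex in the Euclidean sense and contains $m\ge7$ points with $|z_1|\ge\dots\ge|z_m|$ and $h(z_j,[0,z_i])\ge m$ for $i<j$. Then $\operatorname{cap}K\ge m^3/(32\pi)$.*

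*Proof.* Let $u$ be a test function and $\mathcal E$ its Dirichlet integral.

(i) In this part, gradients, lengths and areas are hyperbolic, which does not change $\mathcal E$. The spectrum of the hyperbolic Laplacian starts at $1/4$ [9], so $\int u^2\le4\mathcal E$.

The open disks of radius $r/2$ about the $m$ points are disjoint. Every concentric circle of radius $t\in(1/4,r/2)$ meets $K$ and has length greater than 1. Take an arc of length 1 that starts at a point of $K$. For every $x$ on this arc,

$$1\le u(x)^2+\int_{\rm arc}(u^2+|\nabla u|^2).$$

Averaging over $x$ shows that $2u^2+|\nabla u|^2$ has integral at least 1 over the circle. Integrating in $t$ and summing over the disks gives $mr/4\le9\mathcal E$.

(ii) The points are nonzero and have distinct arguments. At least $m/2$ of the angular gaps between neighbors have size $\gamma\le4\pi/m<2$. Consider such a gap, bounded by $z_i$ and $z_j$ with $i<j$, and put $x=|z_j|$ and $S=\sinh(m/2)$.

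The point of modulus $x$ on $[0,z_i]$ is at distance at least $m$ from $z_j$. The formula for hyperbolic distance therefore gives $S\le x\gamma/(1-x^2)$. Hence

$$\log(1/x)\le(1-x^2)/(2x)\le\gamma/(2S).$$

The Euclidean chord from $z_i$ to $z_j$ lies in $K$. The ray at angle $t\in(0,\gamma)$ from one side of the gap meets this chord at a modulus $\varrho(t)\ge x/(\cos t+\tan(\gamma/2)\sin t)$. Since $\tan(\gamma/2)\le\gamma$,

$$\log(1/\varrho(t))\le\gamma\big(t+1/(2S)\big).$$

The Cauchy–Schwarz inequality on each ray shows that the sector contributes to $\mathcal E$ at least

$$\int_0^\gamma\frac{dt}{\log(1/\varrho(t))}\ge\frac{\log(1+2\gamma S)}{\gamma}\ge\frac m{4\pi}\log\Big(1+\frac{8\pi S}{m}\Big)\ge\frac{m^2}{16\pi}.$$

We used that the second expression decreases with $\gamma$, and that $S\ge(m/4)e^{m/4}$. Summing over the sectors completes the proof. □

From now on, $C$ and the constants in $O(\cdot)$ are absolute.

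**Proposition 4.** *Let $0\in K$ and $\operatorname{cap}K\le\kappa$, where $\kappa\ge1$. If $K$ is connected, then $d_{\mathbb R}(K)\le C\kappa^{1/2}$. If $K$ is convex in the Euclidean sense, then $d_{\mathbb R}(K)\le C\kappa^{1/3}$.*

*Proof.* Proposition 3(i), applied to $0$ and $z_1$, gives $R\le18\kappa$. Run Algorithm 1 with $r=\lfloor6\sqrt\kappa\rfloor+1$ in the connected case, and with $r=\lfloor(32\pi\kappa)^{1/3}\rfloor+3$ in the convex case.

If $\ell\ge r$, the first $r$ selected points contradict Proposition 3(i) or 3(ii), respectively. Thus $\ell<r$, and Proposition 2 gives $d_{\mathbb R}(K)\le5r+\log_2(18\kappa)+4$. □

## 4 Lower bounds

Fix an integer $L\ge12$ and put $\rho=\exp(-2^{-L})$. Consider

$$\Lambda=\{\lambda_\nu,\bar\lambda_\nu:1\le\nu\le n\},\qquad\lambda_\nu=\rho e^{\mathrm i\theta_\nu}. \tag{5}$$

With zero shifts, (4) first holds on $\Lambda$ at step $L$. The set $\Lambda$ is called *random* if the $\theta_\nu$ are independent and uniform on $[0,2\pi)$.

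### 4.1 Counting the choices of shifts

Parameter counting is a familiar source of lower bounds for polynomial evaluation [14]. Here we combine it with Jensen's formula and with Warren's theorem [19], in the following form [6]. If $M\ge w$, then $M$ real polynomials of degree at most $D$ in $w$ variables realize at most $(8eDM/w)^w$ sign patterns in $\{-,0,+\}^M$.

**Proposition 5.** *Let $\Lambda$ be random, with $n\le L^2$, and let $1\le k\le L$. The probability that there exist admissible complex shifts with*

$$|\phi_k(\lambda_\nu)\psi_k(\bar\lambda_\nu)|<1/2\qquad(1\le\nu\le n) \tag{6}$$

*is at most $2^{12kL-n(L-k-3)}$.*

*Proof.* Let $p\in\mathbb R^{4k}$ list the real and imaginary parts of the shifts. Write $\phi_k=P_k/Q_k$, where $P_0=z$, $Q_0=1$ and

$$P_{j+1}=P_j(P_j-\delta_jQ_j),\qquad Q_{j+1}=Q_j(Q_j-\eta_jP_j).$$

Write $\psi_k=\tilde P_k/\tilde Q_k$ in the same way. These polynomials have degree at most $2^k$ in $z$ and at most $2^k-1$ in $p$. For $z=\rho e^{\mathrm i\theta}$, set

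$$G(p,\theta)=|Q_k(z)\tilde Q_k(\bar z)|^2-4|P_k(z)\tilde P_k(\bar z)|^2.$$

This is a real polynomial of degree at most $2^{k+2}$ in $p$, and a trigonometric polynomial of degree at most $2^{k+1}$ in $\theta$. For admissible shifts, (6) implies $G(p,\theta_\nu)>0$ for all $\nu$.

Fix $p$ and let $\Omega_p=\{\theta:G(p,\theta)>0\}$. The Blaschke product of Proposition 1 satisfies $|b(\rho e^{\mathrm i\theta})|<1/2$ on $\Omega_p$. By Jensen's formula, the mean of $\log(1/|b|)$ on $|z|=\rho$ is at most $2^{k+1}\log(1/\rho)=2^{k+1-L}$. So $\Omega_p$ has normalized measure at most $3\cdot2^{k-L}$.

Moreover, $\Omega_p$ consists of at most $2^{k+2}$ arcs. Any equispaced grid of $2^L$ angles therefore has at most $2^{k+3}$ points in $\Omega_p$.

Condition on the residues of the $\theta_\nu$ modulo $2\pi2^{-L}$. Each $\theta_\nu$ is then uniform on such a grid, independently of the others. As $p$ varies, the signs of $G$ at the $n2^L$ grid points form at most

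$$(8en2^{k+L}/k)^{4k}\le2^{12kL}$$

patterns, because $22n\le2^L$. For each pattern, all the $\theta_\nu$ fall at positive entries with probability at most $2^{n(k+3-L)}$. A union bound finishes the proof. □

### 4.2 Sharpness of the exponents

**Proposition 6.** *For every sufficiently large $L$ there are symmetric compact sets $K_1,K_2\subset\mathbb D$ containing $0$, with $K_1$ connected and $K_2$ a convex polygon, such that*

$$\operatorname{cap}K_1\le CL^2,\qquad\operatorname{cap}K_2\le CL^3,\qquad d(K_1),\,d(K_2)>L/14.$$

*Hence both bounds of Proposition 4 are of optimal order, even for complex shifts.*

*Proof.* Take $n=L$. The event

$$(\nu-3/4)\pi/L\le\theta_\nu\le(\nu-1/4)\pi/L\qquad(1\le\nu\le L)$$

has probability $(4L)^{-L}$. By Proposition 5, the probability that (6) is achievable for some $k\le L/14$ is at most $L2^{-L^2/14+3L}$. For large $L$ this is smaller than $(4L)^{-L}$. So there is a set $\Lambda$ with angles in these intervals for which (6) is not achievable in $k\le L/14$ steps. In particular, $d(\Lambda)>L/14$.

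Let $K_1$ be the union of the segments $[0,\lambda]$ with $\lambda\in\Lambda$, and let $K_2$ be the Euclidean convex hull of $\Lambda$. Both contain $\Lambda$ and $0$.

A curve of hyperbolic length $t$ is covered by at most $t+1$ hyperbolic unit disks. Capacity is subadditive and Möbius invariant, so the curve has capacity $O(t+1)$. Since $K_1$ consists of $2L$ segments of length $O(L)$, we obtain $\operatorname{cap}K_1=O(L^2)$.

Each side of $K_2$ has Euclidean length $2a\ge1/L$. With $\beta^2=a^2+1-\rho^2\le1$, its hyperbolic length is

$$\int_{-a}^a\frac{2\,dt}{\beta^2-t^2}=\frac2\beta\log\frac{(\beta+a)^2}{1-\rho^2}\le\frac2a\log\frac4{1-\rho^2}=O(L^2).$$

The boundary of $K_2$ therefore has capacity $O(L^3)$. So does $K_2$, because a test function can be truncated at 1 and set equal to 1 inside the polygon. □

**Remark 4.1.** The delay occurs for a fixed equation with a rank-one right-hand side. Take $\Lambda$ from the preceding proof. Let $A=B=U\operatorname{diag}(\Lambda)U^*$, where $U$ is unitary and conjugate eigenvalues have conjugate eigenvectors, and let $E=F=U(1,\dots,1)^T$. These data are real, and $X=UYU^T$ with $Y_{\lambda\mu}=1/(1-\lambda\mu)$.

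The entries with $\mu=\bar\lambda$ equal $1/(1-\rho^2)$, and the others are $O(L)$. Thus $\|X\|\le1/(1-\rho^2)+O(L^2)$. For large $L$, equation (3) and the failure of (6) give $\|X-X_k\|\ge\|X\|/3$ for all $k\le L/14$ and all admissible shifts.

**Remark 4.2.** The interval $[0,\rho]$ has capacity $\kappa$ of order $L$, by Proposition 3(i) and the covering argument above. On this set the unshifted method needs order $\kappa$ steps, whereas Algorithm 1 needs $\log_2\kappa+O(1)$. So the lower bound of Proposition 1 is also attained up to an additive constant.

## 5 Steps saved on a random spectrum

Proposition 5 limits the saving to $O(1+L^2/n)$ steps. We now show that this order is attained. The construction uses very small shifts in the early steps. Later squarings amplify their effect, and the shifts are tuned jointly so that all eigenvalues arrive near the same point.

### 5.1 A simultaneous approximation problem

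We need a quantitative version of Kronecker's theorem, which we prove by the classical method of nonnegative kernels. We also use Nazarov's form of Turán's lemma [13]. It states that there is an absolute constant $C_0\ge1$ such that every trigonometric polynomial $g=\sum_{j=1}^Ng_je^{\mathrm in_j\theta}$ with distinct integer frequencies, and every set $\Omega$ of normalized measure $\mu>0$, satisfy

$$\sum_j|g_j|\le(C_0/\mu)^{N-1}\sup_\Omega|g|. \tag{7}$$

**Proposition 7.** *There are absolute constants $c_1\in(0,1)$ and $m_0$ with the following property. Let $n\ge m\ge m_0$ and $s\ge1$ be integers with $ns\le c_1m^2$, and let $\theta_1,\dots,\theta_n$ be independent and uniform. With probability at least $1-4/n$, for every $\alpha\in\mathbb R^n$ there is $x\in[-4^m,4^m]^m$ such that*

$$\operatorname{dist}\Big(\alpha_\nu+\sum_{j=0}^{m-1}x_j\sin(2^j\theta_\nu),\ 2\pi\mathbb Z\Big)\le2^{-s}\qquad(1\le\nu\le n). \tag{8}$$

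*Proof.* For $1\le t\le n$, put

$$u_t=\log_2(2n/t),\qquad r_t=\lceil8t(s+u_t)/m\rceil.$$

Elementary estimates give

$$u_t\ge1,\quad tu_t\le2n,\quad tu_t^2\le3n,\quad\binom nt\le2^{2tu_t},\quad\sum_{t=1}^n2^{-tu_t}\le\frac2n.$$

We have $s\le c_1m$, and $u_t\le\log_2(2m^2)\le c_1m$ for large $m_0$. Taking $c_1\le1/41$, we obtain

$$r_t-1<t/2,\qquad r_t\le r_tu_t\le u_t+40ns/m\le41c_1m\le m. \tag{9}$$

*Step 1: large minors.* For $V\subset\{1,\dots,n\}$, let

$$D_V=\det\big(\cos2^j\theta_\nu\big)_{\nu\in V,\ 0\le j<|V|},\qquad D_\emptyset=1.$$

Call $V$ *good* if $|D_V|\ge2^{-m|V|}$. Let $\mathcal G$ be the event that, for every $t$, every index set of size $t$ contains a good subset of size $r_t$.

Fix a set $S$ of size $t$ and scan it in increasing order, starting from $V=\emptyset$. While $|V|<r_t$, add the next index $\nu$ to $V$ if $|D_{V\cup\{\nu\}}|\ge2^{-m}|D_V|$, and reject it otherwise. The set $V$ remains good.

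Given the earlier angles, $D_{V\cup\{\nu\}}/D_V$ is a trigonometric polynomial in $\theta_\nu$ with at most $2r_t$ terms. Its highest coefficient is $1/2$. By (7) and (9), the conditional probability of rejection is at most

$$C_02^{-(m-1)/(2r_t)}\le C_02^{-u_t/(164c_1)}\le2^{-8u_t},$$

provided that $c_1$ is small enough.

If the scan ends with $|V|<r_t$, then more than $t/2$ indices were rejected. This has probability at most $2^t2^{-4tu_t}\le2^{-3tu_t}$. Summing over $S$ shows that $\mathcal G$ fails with probability at most $2/n$.

*Step 2: a Fourier criterion.* Let $W$ be the $2\pi$-periodic triangular function with mean 1 that is supported on $[-2^{-s},2^{-s}]$ modulo $2\pi$. Its Fourier coefficients satisfy $a_q\ge0$, $a_0=1$ and $\sum_qa_q=W(0)\le2^{s+3}$.

Choose the $x_j$ independently with the symmetric triangular density on $[-4^m,4^m]$. Their characteristic function $\chi$ satisfies $0\le\chi\le1$ and $\int\chi=2\pi4^{-m}$. Expanding in Fourier series gives, for every $\alpha$,

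$$\mathbb E_x\prod_\nu W\Big(\alpha_\nu+\sum_jx_j\sin2^j\theta_\nu\Big)\ge1-Z,$$

where

$$Z=\sum_{q\in\mathbb Z^n\setminus\{0\}}\ \prod_\nu a_{q_\nu}\prod_{j<m}\chi(\xi_j(q)),\qquad\xi_j(q)=\sum_\nu q_\nu\sin2^j\theta_\nu.$$

Thus (8) is solvable for every $\alpha$ whenever $Z<1$.

*Step 3: estimation of $Z$.* Fix $q$ with support $S$ of size $t$, and a set $V\subset S$ of size $r=r_t$. Condition on the angles outside $V$. Wherever $V$ is good, the map $(\theta_\nu)_{\nu\in V}\mapsto(\xi_0,\dots,\xi_{r-1})$ has Jacobian of modulus

$$|D_V|\prod_{\nu\in V}|q_\nu|\prod_{j<r}2^j\ge2^{-mr}\prod_{j<r}2^j.$$

In the variables $\cos\theta_\nu$ and $\sin\theta_\nu$, a fiber of this map is defined by $r$ quadratic equations and by equations of degrees $1,2,\dots,2^{r-1}$. By Bézout's theorem, it has at most $2^r\prod_{j<r}2^j$ nonsingular points. A change of variables now yields

$$\mathbb E_\theta\Big[\mathbf 1_{\{V\text{ good}\}}\prod_{j<m}\chi(\xi_j(q))\Big]\le(2\pi)^{-r}\,2^r\,2^{mr}\,(2\pi4^{-m})^r=2^{-(m-1)r}.$$

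There are at most $2^t$ choices of $V$, and $(m-1)r_t\ge4t(s+u_t)$. Summing over all $q$, grouped by support, gives

$$\mathbb E[\mathbf 1_{\mathcal G}Z]\le\sum_t2^{2tu_t}\,2^{(s+3)t}\,2^t\,2^{-4t(s+u_t)}\le\sum_t2^{-tu_t}\le\frac2n.$$

Markov's inequality and Step 1 show that $Z<1$ with probability at least $1-4/n$. □

### 5.2 The optimal saving

**Proposition 8.** *There is an absolute constant $c_0>0$ such that, for large $L$ and $1\le n\le L^2$, the random set (5) satisfies*

$$\frac{n(L-3)}{n+13L}<d(\Lambda)\le d_{\mathbb R}(\Lambda)\le\min\Big\{2n,\ L+2-\frac{c_0L^2}{n+L}\Big\} \tag{10}$$

*with probability at least $1-C/L$.*

*Proof.* Let $k$ be the integer part of the left side. If $k=0$, the first inequality follows from $d(\Lambda)\ge1$. Otherwise $n(L-k-3)\ge13kL$. Appending zero shifts preserves (4), so Proposition 5 shows that $d(\Lambda)\le k$ has probability at most $2^{-kL}\le2^{-L}$.

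By property (b), one real step sends a conjugate pair $\lambda,\bar\lambda$ to $-|\lambda|^2$. A second step, with shift $-|\lambda|^2$, sends this point to $0$, where it stays. Hence $d_{\mathbb R}(\Lambda)\le2n$.

Put $m=\lfloor L/10\rfloor$. If $n<m$, the last bound in (10) follows from $2n\le L/5$. Suppose that $n\ge m$, and put $s=\lfloor c_1m^2/n\rfloor\le m$. It suffices to prove $d_{\mathbb R}(\Lambda)\le L-s+1$. This is clear if $s=0$, so assume $s\ge1$.

Set $k=L-s\ge9m$ and $\sigma=2^{-s}$. Take $x$ from Proposition 7 with $\alpha_\nu=2^k\theta_\nu$. Use the shifts

$$\delta_j=2^{j-k}x_j\quad(0\le j<m),\qquad\delta_j=0\quad(m\le j<k).$$

They satisfy $|\delta_j|\le\varepsilon:=2^{3m-k}\le2^{-6m}$.

For $|\operatorname{Im}w|\le1$ and small real $\delta$,

$$f_\delta(e^{\mathrm iw})=e^{2\mathrm iw}\,\frac{1-\delta e^{-\mathrm iw}}{1-\delta e^{\mathrm iw}}=\exp\Big(\mathrm i\big(2w+2\delta\sin w+O(\delta^2)\big)\Big).$$

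Use this relation to write $\phi_j(\lambda_\nu)=e^{\mathrm iw_j}$, starting from $w_0=\theta_\nu+\mathrm i2^{-L}$. Since $2^{-L}\le\varepsilon$, induction gives $w_j=2^j\theta_\nu+O(2^j\varepsilon)$ for $j\le m$. In particular, these points remain in the strip. For $j<m$ it follows that

$$w_{j+1}=2w_j+2\delta_j\sin(2^j\theta_\nu)+O(2^j\varepsilon^2),$$

while $w_{j+1}=2w_j$ for $j\ge m$. Summing these relations gives

$$w_k=2^k\theta_\nu+\sum_{j<m}x_j\sin(2^j\theta_\nu)+\mathrm i\sigma+O(m2^k\varepsilon^2).$$

The error is $O(m2^{-3m})$, which is $o(\sigma)$ uniformly as $L\to\infty$. By (8), $\phi_k(\lambda_\nu)$ is therefore at hyperbolic distance $o(1)$ from a point $e^{-\sigma+\mathrm i\beta}$ with $|\beta|\le\sigma$.

Take one more step with $\delta=e^{-\sigma}$. We have $|f_\delta|\le|M_\delta|$ in $\mathbb D$, and

$$|M_\delta(e^{-\sigma+\mathrm i\beta})|^2=\frac{\sin^2(\beta/2)}{\sinh^2\sigma+\sin^2(\beta/2)}\le\frac15.$$

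Hence $|\phi_{k+1}(\lambda_\nu)|\le1/\sqrt5+o(1)<1/2$ for large $L$. The same holds at $\bar\lambda_\nu$ by symmetry. This argument fails with probability at most $4/n\le4/m$, which completes the proof. □

In terms of the number of steps saved, (10) gives

$$\frac{c_0L^2}{n+L}-2\le L-d_{\mathbb R}(\Lambda)\le L-d(\Lambda)<3+\frac{13L^2}{n+13L}.$$

For $n\ge L^2$, apply the first inequality of (10) to the first $L^2$ pairs. With probability at least $1-2^{-L}$, no choice of shifts then saves 16 steps. The law $\Theta(L^2/(n+L))+O(1)$ thus holds for all $n$.

## 6 Conclusions

Changing the ADI shifts at every doubling step does not in general yield the rate of optimal rational approximation. For symmetric sets containing the origin, the worst-case number of steps grows like the square root of the capacity in the connected case, and like the cube root in the convex case. Algorithm 1 attains both orders with real shifts. On a random spectrum on a circle, the possible saving falls to a bounded number of steps once the number of eigenvalues reaches the square of the unshifted step count.

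The constants have not been optimized. The hard spectra in Proposition 6 and the small shifts in Proposition 8 are obtained by existence arguments. It remains open whether the saving in Proposition 8 is available for every set of the form (5), and whether shifts that achieve it can be computed efficiently.
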